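\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\en}[1]{\|#1\|_{\mathcal E}}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}

\title{A Projection Proof of Solvability for Stochastic LQ Control with Random Coefficients and a Terminal Mean-Field Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
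Shao, Xu and Zhang gave two sufficient conditions for the solvability of a stochastic linear-quadratic problem with random coefficients and a terminal mean-field cost. We give a short proof of their result, in both the standard and the singular case. One orthogonal projection in the space of controls reduces solvability to a matrix inequality for an $n\times n$ Gram matrix, and It\^o's formula expresses their two matrices through this one. When every terminal mean is attainable, their first condition turns out to be necessary and sufficient for unique solvability. Their second condition, which requires a uniformly positive terminal weight, coincides with the first. Attainability is the hypothesis used in the original proof. An example shows that the integral test offered for it there is too weak in dimension two.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a scalar Brownian motion $W$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. An $\R^m$-valued control $u$ drives the $\R^n$-valued stochastic differential equation (SDE)
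\begin{equation}\label{state}
\dd X=(AX+Bu+a)\dd s+(CX+Du+b)\dd W,\qquad X(0)=x,
\end{equation}
at the cost
\begin{equation}\label{cost}
\begin{aligned}
J(x;u):=\E\Big\{&\int_0^T\big[\ip{Q(X-q)}{X-q}+\ip{R(u-p)}{u-p}\big]\dd s\\
&+\ip{G(X(T)-\xi)}{X(T)-\xi}+\ip{\bar G(\E X(T)-\eta)}{\E X(T)-\eta}\Big\}.
\end{aligned}
\end{equation}
All coefficients may be random. Let $\U[t,T]$ be the space of progressively measurable controls with $\E\int_t^T|u|^2\dd s<\infty$, and put $\U:=\U[0,T]$.

\begin{prob}\label{MF}
For a given $x\in\R^n$, minimize $J(x;u)$ over $u\in\U$.
\end{prob}

A minimizer together with its state process is an \textbf{optimal pair}. The weight $\bar G$ has no prescribed sign. This matters in mean-variance portfolio selection \cite{ZL}, where a deterministic $G=-\bar G$ produces a penalty on the variance of terminal wealth.

Stochastic linear-quadratic (LQ) theory goes back to Wonham \cite{Won} and, for random coefficients, to Bismut \cite{Bis}. Its main tool is the stochastic Riccati equation (SRE), a nonlinear backward SDE (BSDE). The matrix SRE was solved in 2003 by Tang \cite{T03} in the standard case and by Kohlmann and Tang \cite{KT} in the singular case. A second line of work regards the cost as a quadratic functional on a Hilbert space of controls; see Chen and Yong \cite{CY} and Sun, Xiong and Yong \cite[Section 3]{SXY}.

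For mean-field problems, Yong \cite{Y13} treated deterministic coefficients with two Riccati equations, and Xiong and Xu \cite{XX} treated random coefficients with Lagrange multipliers. Wei, Yong and Yu \cite{WYY} allowed operator coefficients, and characterized open-loop solvability by convexity together with a forward-backward system. Wei and Yong \cite{WY} recently developed a closed-loop theory in that setting, where finite rank is used to invert the control weight. Zhang and Zhang \cite{ZZ} studied the problem in which the terminal mean is constrained.

The closest work is that of Shao, Xu and Zhang \cite{SXZ}. From the SRE and two families of linear BSDEs they build matrices $\Psi$ and $\Phi$. Their main results \cite[Theorems 3 and 6]{SXZ} say that $\Psi>0$, and that {\bf Problem \ref{MF}} has a unique optimal pair if $\bar G+\Psi^{-1}>0$. For uniformly positive $G$ they also say that $\Phi-\E[G^{-1}]<0$, and that the problem is solvable if $\bar G-(\Phi-\E[G^{-1}])^{-1}>0$. The proof passes through three auxiliary control problems. It uses Lagrange duality, the dynamic programming principle of \cite{T15}, a well-posedness theorem of \cite{KT} for BSDEs with unbounded coefficients, and two verification theorems for non-homogeneous problems.

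We prove these results without those tools, in the standard and the singular case (Assumptions \ref{A1}--\ref{A3}).
\textbf{First}, we take the quadratic part of the classical cost as the inner product on $\U$. The mean-field term then acts on a subspace of dimension at most $n$, and projecting onto it decides unique solvability in terms of a Gram matrix $M$. This step uses no Riccati equation and no BSDE.
\textbf{Second}, we show that $\Psi=M$ and, for uniformly positive $G$, that $\Phi=\E[G^{-1}]-M$. If every terminal mean is attainable, the two theorems of \cite{SXZ} follow, and their conditions are also necessary for unique solvability. The only result quoted from Riccati theory is the existence of the solution that enters the definitions of $\Psi$ and $\Phi$.
\textbf{Finally}, we correct one hypothesis. The proof in \cite{SXZ} uses attainability of every terminal mean, but assumes an integral condition which is claimed to be equivalent to it. Under that condition alone, $\Psi>0$ can fail when $n=2$. We therefore assume attainability itself, and we show that it is necessary for $\Psi>0$.

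The ingredients are classical. The Hilbert space viewpoint comes from \cite{CY,SXY}, and the use of Gram matrices for minimum-norm problems is textbook material \cite[Chapter 3]{Lue}. Further borrowed steps are credited where they occur. Our contribution is to combine them into a direct proof.

Section \ref{sec:pre} sets up the Hilbert space, Section \ref{sec:sol} proves the theorems, Section \ref{sec:ex} gives the example, and Section \ref{sec:end} concludes.

\section{Preliminaries and a bridge problem}\label{sec:pre}

\subsection{Notation and spaces}

Processes are progressively measurable, and $|\cdot|$ is the Euclidean or Frobenius norm. For a symmetric matrix, $>0$ means positive definite. A random symmetric matrix or process is \emph{uniformly positive} if it dominates $\varepsilon I$ for a constant $\varepsilon>0$. We write $L^2_{\mathbb F}$ for the processes with $\E\int_0^T|y|^2\dd s<\infty$, and $L^{2,c}_{\mathbb F}$ for the continuous ones with $\E\sup_s|y(s)|^2<\infty$. The space $L^{2,\mathrm{bmo}}_{\mathbb F}$ consists of those $\Lambda$ for which $\E[\int_\tau^T|\Lambda|^2\dd s\,|\,\mathcal F_\tau]$ is bounded by a constant, uniformly over stopping times $\tau\leq T$. The least such constant is $\|\Lambda\|^2_{\mathrm{bmo}}$.

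We use four standard facts.
\begin{itemize}
\item[(F1)] Linear SDEs and BSDEs with bounded coefficients and square integrable data have unique solutions in $L^{2,c}_{\mathbb F}$ and $L^{2,c}_{\mathbb F}\times L^2_{\mathbb F}$ respectively, depending continuously on the data \cite[Chapters 1 and 7]{YZ}.
\item[(F2)] If $\int_0^T(|\alpha|+|f|+|\gamma|^2+|g|^2)\dd s<\infty$ a.s., then $\dd y=(\alpha y+f)\dd s+(\gamma y+g)\dd W$ has a unique continuous solution on $[t,T]$ for each $\mathcal F_t$-measurable $y(t)$ \cite[Theorem V.7]{Pro}.
\item[(F3)] If two It\^o processes lie in $L^{2,c}_{\mathbb F}$ and their diffusion coefficients lie in $L^2_{\mathbb F}$, then the stochastic integral in It\^o's formula for their inner product is a martingale. This follows from the Burkholder--Davis--Gundy inequality.
\item[(F4)] If $\Lambda\in L^{2,\mathrm{bmo}}_{\mathbb F}$ and $y\in L^{2,c}_{\mathbb F}$, then $\Lambda y\in L^2_{\mathbb F}$. Indeed, with $\bar y(s):=\sup_{r\leq s}|y(r)|^2$ and $\bar y(0-):=0$,
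\[
\E\int_0^T|\Lambda|^2\bar y\dd s=\E\int_{[0,T]}\E\Big[\int_r^T|\Lambda|^2\dd s\,\Big|\,\mathcal F_r\Big]\dd\bar y(r)\leq\|\Lambda\|_{\mathrm{bmo}}^2\,\E\bar y(T).
\]
\end{itemize}

\subsection{Assumptions on the coefficients}

Below, $\delta>0$ is a constant.

\begin{assumption}\label{A1}
The processes $A,B,C,D,Q,R$ and the $\mathcal F_T$-measurable matrices $G,\bar G$ are bounded. The matrices $Q,R,G,\bar G$ are symmetric, and $Q,R,G\geq0$. The processes $a,b,p,q$ lie in $L^2_{\mathbb F}$, and $\xi,\eta$ are square integrable and $\mathcal F_T$-measurable.
\end{assumption}
\begin{assumption}[Standard case]\label{A2}
$R\geq\delta I_m$.
\end{assumption}
\begin{assumption}[Singular case]\label{A3}
$G\geq\delta I_n$ and $D^\top D\geq\delta I_m$.
\end{assumption}
\begin{assumption}\label{A4}
$G\geq\delta I_n$.
\end{assumption}
\begin{assumption}[Attainability]\label{A5}
For each $d\in\R^n$ there is $u\in\U$ with $\E X(T)=d$.
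\end{assumption}

\emph{Throughout the paper, {\bf Assumption \ref{A1}} and one of {\bf Assumptions \ref{A2}} and {\bf\ref{A3}} are in force.} The last two assumptions are mentioned whenever they are needed.

As in \cite{SXZ}, put $\zeta:=\E[\bar G\eta]$, and from now on write $\bar G$ for the constant matrix $\E\bar G$. Up to an additive constant, the mean-field term of \eqref{cost} is $\ip{\bar Gd}{d}-2\ip{\zeta}{d}$ with $d=\E X(T)$.

\subsection{The bridge problem}

Let $J_0(u)$ be the cost \eqref{cost} with the mean-field term deleted. We need just one auxiliary problem.

\begin{prob}\label{bridge}
Minimize $J_0(u)$ over $u\in\U$.
\end{prob}

Changing the control by $u$ changes the state by $y^u$, the solution of
\begin{equation}\label{hom}
\dd y=(Ay+Bu)\dd s+(Cy+Du)\dd W
\end{equation}
with $y(0)=0$. The following estimate covers both cases at once. Versions of it appear in \cite{KT} and in the proof of \cite[Theorem 1]{SXZ}.

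\begin{lemma}\label{energy}
There is a constant $c>0$ with the following property. Let $t\in[0,T]$, let $\tau\in[t,T]$ be a stopping time, and let $y$ solve \eqref{hom} on $[t,\tau]$. If the left side below is finite, then
\[
\E\Big[|y(t)|^2+\int_t^\tau|u|^2\dd s\Big]\leq c\,\E\Big[|y(\tau)|^2+\int_t^\tau\ip{Ru}{u}\dd s\Big].
\]
\end{lemma}
\begin{proof}
In either case $R+D^\top D\geq\delta I_m$. Young's inequality therefore gives a constant $\beta\geq0$ such that
\[
\beta|y|^2+2\ip{Ay+Bu}{y}+|Cy+Du|^2\geq\tfrac\delta2|u|^2-\ip{Ru}{u}.
\]
The left side, multiplied by $e^{\beta s}$, is the drift of $e^{\beta s}|y|^2$. Integrate over $[t,\tau]$ and take expectations, using (F1) and (F3).
\end{proof}

Define
\[
(u,w)_{\mathcal E}:=\E\Big[\ip{Gy^u(T)}{y^w(T)}+\int_0^T\big(\ip{Qy^u}{y^w}+\ip{Ru}{w}\big)\dd s\Big].
\]
The associated norm $\en{\cdot}$ is equivalent to the $L^2_{\mathbb F}$ norm. The upper bound is (F1). The lower bound is immediate in the standard case, and is Lemma \ref{energy} with $t=0$, $\tau=T$ in the singular case. We regard $\U$ as a Hilbert space with this inner product.

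The functional $J_0(u)$ is the sum of $\en{u}^2$, a bounded linear functional and a constant. By the Riesz representation theorem there is $u^\circ\in\U$ with
\begin{equation}\label{riesz}
J_0(u^\circ+w)=J_0(u^\circ)+\en{w}^2,\qquad w\in\U.
\end{equation}
This solves {\bf Problem \ref{bridge}}. Let $X^\circ$ be the state of $u^\circ$, and put $d^\circ:=\E X^\circ(T)$. Finally define
\[
L:\U\to\R^n,\quad Lu:=\E y^u(T),\qquad\text{and}\qquad M:=LL^*,
\]
where the adjoint of the bounded operator $L$ refers to $(\cdot,\cdot)_{\mathcal E}$. Thus $M$ is the Gram matrix of the controls $L^*e_1,\dots,L^*e_n$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$.

\section{Solution to Problem \ref{MF}}\label{sec:sol}

Subsection \ref{sec:proj} solves the problem in terms of $M$. The other two subsections translate the answer into the matrices of \cite{SXZ}.

\subsection{Solvability by projection}\label{sec:proj}

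\begin{theorem}\label{gram}
Let {\bf Assumption \ref{A1}} hold, with {\bf Assumption \ref{A2}} or {\bf\ref{A3}}. Then $M\geq0$, and $M>0$ if and only if {\bf Assumption \ref{A5}} holds. For any $x\in\R^n$, {\bf Problem \ref{MF}} has a unique optimal pair if and only if
\[
S:=I_n+M^{1/2}\bar GM^{1/2}>0.
\]
The optimal control is then
\begin{equation}\label{opt}
\bar u=u^\circ-L^*\lambda,\qquad\lambda:=(I_n+\bar GM)^{-1}(\bar Gd^\circ-\zeta).
\end{equation}
\end{theorem}
\begin{proof}
Since $\ip{Mz}{z}=\en{L^*z}^2$, we have $M\geq0$ and $\ker M=\ker L^*=(\ran L)^\perp$. The control $u^\circ+w$ has terminal mean $d^\circ+Lw$, so {\bf Assumption \ref{A5}} says that $L$ is onto. This proves the first claim.

Put $r:=\bar Gd^\circ-\zeta$. By \eqref{riesz},
\begin{equation}\label{expand}
J(x;u^\circ+w)-J(x;u^\circ)=\en{w}^2+\ip{\bar GLw}{Lw}+2\ip{r}{Lw}.
\end{equation}
The range of $L^*$ is finite-dimensional, so $\U=\ker L\oplus\ran L^*$ orthogonally. Write $w=w'+L^*z$ accordingly and set $e:=M^{1/2}z$. As $\en{L^*z}=|e|$, the map $w\mapsto(w',e)$ is a well-defined isometry onto $\ker L\times\ran M^{1/2}$. Also $Lw=M^{1/2}e$. Hence \eqref{expand} equals
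\[
\en{w'}^2+\ip{Se}{e}+2\ip{M^{1/2}r}{e}.
\]
This has exactly one minimizer if and only if $S$ is positive definite on $\ran M^{1/2}$. That is the same as $S>0$, because $S$ preserves this subspace and is the identity on its orthogonal complement.

At the minimizer, the gradient of \eqref{expand} vanishes. Thus $w=-L^*\lambda$ with $\lambda=\bar GLw+r=r-\bar GM\lambda$. Since $\det(I_n+\bar GM)=\det S>0$, we obtain \eqref{opt}.
\end{proof}

\subsection{The SRE as a change of control}\label{sec:sre}

The SRE is
\begin{equation}\label{sre}
\begin{gathered}
\dd P=-g_1\dd s+\Lambda\dd W,\qquad P(T)=G,\\
g_1:=PA+A^\top P+\Lambda C+C^\top\Lambda+C^\top PC+Q-\Theta^\top N\Theta,
\end{gathered}
\end{equation}
where
\[
N:=R+D^\top PD,\qquad\Theta:=-N^{-1}(B^\top P+D^\top\Lambda+D^\top PC).
\]
As in \cite{SXZ}, $(P,\Lambda)$ denotes a symmetric solution in which $P\geq0$ is bounded and continuous, $\Lambda\in L^{2,\mathrm{bmo}}_{\mathbb F}$, and $P$ is uniformly positive in the singular case. Such a solution exists by \cite{T03} in the standard case and by \cite{KT} in the singular case.\footnote{The BMO property follows from the other properties and $\Lambda\in L^2_{\mathbb F}$. Since $\operatorname{tr}(P\Theta^\top N\Theta)\geq0$, the drift of the bounded process $|P|^2$ is at least $\frac12|\Lambda|^2$ minus a constant.} In both cases $N$ is bounded and uniformly positive, and $\Theta\in L^2_{\mathbb F}$. Put
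\[
\hat A:=A+B\Theta,\qquad\hat C:=C+D\Theta.
\]

Part (i) of the next lemma is the classical completion of squares. Part (ii) is the positivity statement of \cite[Theorem 1]{SXZ}, obtained here without dynamic programming.

\begin{lemma}\label{change}
{\rm(i)} The map $u\mapsto v:=u-\Theta y^u$ is a bijection of $\U$, and $\en{u}^2=\E\int_0^T\ip{Nv}{v}\dd s$.

{\rm(ii)} Under {\bf Assumption \ref{A4}}, $P$ is uniformly positive.
\end{lemma}
\begin{proof}
Let $y$ solve \eqref{hom} on $[t,T]$, with $y(t)$ bounded and $\int_t^T|u|^2\dd s<\infty$ a.s. Put $v:=u-\Theta y$. By \eqref{sre}, the drift of $\ip{Py}{y}$ is $\ip{Nv}{v}-\ip{Qy}{y}-\ip{Ru}{u}$. Let $\tau_k$ be the first time $s\geq t$ at which $|y(s)|+\int_t^s(|u|^2+|\Lambda|^2)\dd r\geq k$, capped at $T$. Then $\tau_k\uparrow T$, and for $\tau=\tau_k$,
\begin{equation}\label{square}
\E\Big[\ip{Py}{y}(\tau)+\int_t^\tau\big(\ip{Qy}{y}+\ip{Ru}{u}\big)\dd s\Big]=\E\Big[\ip{Py}{y}(t)+\int_t^\tau\ip{Nv}{v}\dd s\Big].
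\end{equation}

If $u\in\U[t,T]$, then $\E\sup|y|^2<\infty$. By dominated and monotone convergence, \eqref{square} holds for $\tau=T$ too, and so $v\in\U[t,T]$.

Conversely, prescribe $v\in\U[t,T]$ and a bounded $y(t)$. Solve $\dd y=(\hat Ay+Bv)\dd s+(\hat Cy+Dv)\dd W$ by (F2), and put $u:=\Theta y+v$. The right side of \eqref{square} is bounded in $k$. The left side dominates a fixed positive multiple of $\E\int_t^{\tau_k}|u|^2\dd s$: use $R\geq\delta I_m$ in the standard case, and Lemma \ref{energy} with the uniform positivity of $P$ in the singular case. Hence $u\in\U[t,T]$.

Taking $t=0$ and $y(0)=0$ proves (i). For (ii), take $v=0$ and $y(t)=z\mathbf 1_F$ with $z\in\R^n$ and $F\in\mathcal F_t$. Then \eqref{square} with $\tau=T$ and Lemma \ref{energy} give
\[
\E\big[\mathbf 1_F\ip{P(t)z}{z}\big]\geq\E\Big[\delta|y(T)|^2+\int_t^T\ip{Ru}{u}\dd s\Big]\geq\frac{\delta\wedge1}{c}\,|z|^2\,\mathbb P(F).
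\]
Since $F$, $z$, $t$ are arbitrary and $P$ is continuous, $P\geq c^{-1}(\delta\wedge1)I_n$.
\end{proof}

\subsection{The two types of conditions}\label{sec:two}

For $z\in\R^n$ consider the BSDE
\begin{equation}\label{Heq}
\dd H=-(\hat A^\top H+\hat C^\top\Gamma)\dd s+\Gamma\dd W,\qquad H(T)=z,
\end{equation}
and write $h:=B^\top H+D^\top\Gamma$. With the superscript $i$ referring to $z=e_i$, the first matrix of \cite{SXZ} is
\[
\Psi(i,j):=\E\int_0^T\ip{N^{-1}h^j}{h^i}\dd s.
\]

\begin{proposition}\label{Psi}
For every $z$, \eqref{Heq} has a unique solution in $L^{2,c}_{\mathbb F}\times L^2_{\mathbb F}$. Moreover $\Psi=M$.
\end{proposition}
\begin{proof}
\emph{Identification.} Let $(H,\Gamma)$ be any such solution. Its drift is $-(A^\top H+C^\top\Gamma+\Theta^\top h)$. For $u\in\U$, the drift of $\ip{H}{y^u}$ is therefore $\ip{h}{v}$, where $v=u-\Theta y^u$. By (F3), $\ip{z}{Lu}=\E\int_0^T\ip{h}{v}\dd s$. Now Lemma \ref{change}(i) gives
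\begin{equation}\label{key}
\begin{aligned}
\ip{Mz}{z}&=\max_{u\in\U}\big\{2\ip{z}{Lu}-\en{u}^2\big\}\\
&=\max_{v\in\U}\E\int_0^T\big(2\ip{h}{v}-\ip{Nv}{v}\big)\dd s=\E\int_0^T\ip{N^{-1}h}{h}\dd s,
\end{aligned}
\end{equation}
the maxima being attained at $u=L^*z$ and $v=N^{-1}h$. By linearity, the last expression is $\ip{\Psi z}{z}$ as soon as \eqref{Heq} is well posed. Both matrices are symmetric, so $\Psi=M$.

\emph{Uniqueness.} The difference of two solutions solves \eqref{Heq} with $z=0$, so its $h$ vanishes by \eqref{key}. It then solves a linear BSDE with the bounded coefficients $A,C$ and zero data, and is zero by (F1).

\emph{Existence.} We use the classical relation between $H$ and the adjoint process; compare \cite{KT} and \cite[Proposition 3]{SXZ}. Take $u=L^*z$ and $y=y^u$, and solve by (F1)
\[
\dd Y=-(A^\top Y+C^\top Z+Qy)\dd s+Z\dd W,\qquad Y(T)=Gy(T)-z.
\]
For every $w\in\U$, It\^o's formula for $\ip{Y}{y^w}$ yields
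\[
\E\int_0^T\ip{Ru+B^\top Y+D^\top Z}{w}\dd s=(u,w)_{\mathcal E}-\ip{z}{Lw}=0.
\]
Hence $Ru+B^\top Y+D^\top Z=0$. Set $H:=Py-Y$. Its diffusion coefficient $\Gamma=\Lambda y+P(Cy+Du)-Z$ lies in $L^2_{\mathbb F}$ by (F4). We have $H\in L^{2,c}_{\mathbb F}$, $H(T)=z$ and $h=N(u-\Theta y)$. By \eqref{sre}, the drift of $H$ is
\[
-g_1y+P(Ay+Bu)+\Lambda(Cy+Du)+A^\top Y+C^\top Z+Qy=-A^\top H-C^\top\Gamma-\Theta^\top N(u-\Theta y).
\]
So $(H,\Gamma)$ solves \eqref{Heq}.
\end{proof}

For the second matrix, let {\bf Assumption \ref{A4}} hold, so that $P^{-1}$ is bounded by Lemma \ref{change}(ii). Put
\[
\mathscr S:=\hat C^\top P+\Lambda,\qquad\mathscr R:=P-PDN^{-1}D^\top P.
\]
With the abbreviation $\rho:=\Xi-CK$, consider the BSDE
\begin{equation}\label{Keq}
\dd K=\big[AK+P^{-1}(QK-\mathscr S\rho)\big]\dd s+\Xi\dd W,\qquad K(T)=G^{-1}z.
\end{equation}
The second matrix of \cite{SXZ} is
\[
\Phi(i,j):=\ip{P(0)K^i(0)}{K^j(0)}+\E\int_0^T\big(\ip{\mathscr R\rho^i}{\rho^j}+\ip{QK^i}{K^j}\big)\dd s.
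\]
The substitution in the next proof is that of \cite[Theorem 4]{SXZ}. The resulting identity is not stated in \cite{SXZ}, although it is implicit in the two expansions of the value function given there.

\begin{proposition}\label{Phi}
Under {\bf Assumption \ref{A4}}, \eqref{Keq} has a unique solution in $L^{2,c}_{\mathbb F}\times L^2_{\mathbb F}$ for every $z$, and $\Phi+\Psi=\E[G^{-1}]$.
\end{proposition}
\begin{proof}
By (F4), the substitution $H=PK$, $\Gamma=\Lambda K+P\Xi$ is a bijection of $L^{2,c}_{\mathbb F}\times L^2_{\mathbb F}$. Moreover $K$ is an It\^o process with diffusion coefficient $\Xi$ exactly when $H$ is one with diffusion coefficient $\Gamma$. Note that $g_1=PA+Q+\hat A^\top P+\hat C^\top\Lambda+\mathscr SC$. So if $K$ has drift $k$, then $H$ has drift
\[
-g_1K+Pk+\Lambda\Xi=-(\hat A^\top H+\hat C^\top\Gamma)+\big[P(k-AK)-QK+\mathscr S\rho\big].
\]
Thus \eqref{Keq} is equivalent to \eqref{Heq}, and is well posed by Proposition \ref{Psi}.

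The definitions give $\Gamma-\mathscr S^\top K=P(\rho-D\Theta K)$ and $N\Theta K=D^\top P\rho-h$. Hence the drift of $\ip{H}{K}$ is
\begin{align*}
\ip{QK}{K}+\ip{\Gamma-\mathscr S^\top K}{\rho}-\ip{h}{\Theta K}
&=\ip{QK}{K}+\ip{P\rho}{\rho}-\ip{D^\top P\rho+h}{N^{-1}(D^\top P\rho-h)}\\
&=\ip{QK}{K}+\ip{\mathscr R\rho}{\rho}+\ip{N^{-1}h}{h}.
\end{align*}
Integrating and using (F3), we get $\E\ip{G^{-1}z}{z}=\ip{\Phi z}{z}+\ip{\Psi z}{z}$ for all $z$.
\end{proof}

We can now state the main result. It contains Theorems 3 and 6 of \cite{SXZ}, read with attainability as their standing hypothesis (see Section \ref{sec:ex}).

\begin{theorem}\label{main}
Let {\bf Assumption \ref{A1}} hold, with {\bf Assumption \ref{A2}} or {\bf\ref{A3}}, and let $x\in\R^n$.
\begin{enumerate}
\item[\rm(i)] $\Psi>0$ if and only if {\bf Assumption \ref{A5}} holds. In that case {\bf Problem \ref{MF}} has a unique optimal pair if and only if $\bar G+\Psi^{-1}>0$.
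\item[\rm(ii)] Suppose that {\bf Assumption \ref{A5}} holds, and also {\bf Assumption \ref{A4}}, which is automatic in the singular case. Then $\Phi-\E[G^{-1}]<0$, and {\bf Problem \ref{MF}} has a unique optimal pair if and only if $\bar G-(\Phi-\E[G^{-1}])^{-1}>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $M>0$, then $S=M^{1/2}(\bar G+M^{-1})M^{1/2}$. So (i) follows from Theorem \ref{gram} and $\Psi=M$. Part (ii) restates it, since $\Phi-\E[G^{-1}]=-\Psi$.
\end{proof}

\begin{remark}
The maximizers in \eqref{key} correspond to each other under Lemma \ref{change}(i). So \eqref{opt} can be written as
\[
\bar u=\Theta\bar X+(u^\circ-\Theta X^\circ)-N^{-1}h,
\]
where $\bar X$ is the optimal state and $h$ comes from \eqref{Heq} with $z=\lambda$. The mean-field cost changes only the affine term of the classical feedback.
\end{remark}

\begin{remark}
The three conditions of \cite[Proposition 2]{SXZ} follow under the hypotheses of Theorem \ref{main}(ii). We have $\ip{\mathscr R\rho}{\rho}=\min_{w\in\R^m}\{\ip{P(\rho-Dw)}{\rho-Dw}+\ip{Rw}{w}\}\geq0$, so $\Phi\geq0$. Hence $\Psi^{-1}\geq(\E[G^{-1}])^{-1}$, strictly if $\Phi>0$. It therefore suffices that $\bar G+(\E[G^{-1}])^{-1}>0$, or that this matrix is nonnegative and $\Phi>0$. For deterministic $G$, the third condition $\bar G>-G^{1/2}(I_n-G^{1/2}\Phi G^{1/2})^{-1}G^{1/2}$ is just $\bar G>-\Psi^{-1}$.
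\end{remark}

\section{An example}\label{sec:ex}

We explain why {\bf Assumption \ref{A5}} replaces condition (2.2) of \cite{SXZ}. Let $(\mathbf Y,\mathbf Z)$ solve the matrix BSDE
\[
\dd\mathbf Y=-(\mathbf YA+\mathbf ZC)\dd s+\mathbf Z\dd W,\qquad\mathbf Y(T)=I_n,
\]
and put $\mathbf F:=\mathbf YB+\mathbf ZD$. That condition reads $\E\int_0^T|\mathbf F|\dd s>0$, and \cite[Lemma 1]{SXZ} asserts that it is equivalent to attainability.

It\^o's formula for $\mathbf Yy^u$ gives $Lu=\E\int_0^T\mathbf Fu\dd s$. So the condition says that $L\neq0$. Attainability says that $L$ is onto, which is equivalent to
\[
\E\int_0^T\mathbf F\mathbf F^\top\dd s>0;
\]
see \cite{ZZ} for surjectivity criteria in this setting. The two conditions agree when $n=1$, but not in general.

Take $n=2$, $m=1$, $T=1$ and
\[
A=C=Q=0,\qquad D=0,\qquad B=e_1,\qquad R=1,\qquad G=I_2.
\]
{\bf Assumptions \ref{A2}} and {\bf\ref{A4}} hold. Also $\mathbf F=e_1$, so condition (2.2) of \cite{SXZ} holds. Here
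\[
\en{u}^2=\E\Big[\int_0^1u^2\dd s+\Big(\int_0^1u\dd s\Big)^2\Big],\qquad Lu=e_1\,\E\int_0^1u\dd s.
\]
Thus $L^*z$ is the constant control $z_1/2$, and
\[
\Psi=\E[G^{-1}]-\Phi=M=\begin{pmatrix}1/2&0\\0&0\end{pmatrix}.
\]
This matrix is singular, so the definiteness assertions in \cite[Theorems 3 and 6]{SXZ} fail under (2.2) alone. Theorem \ref{gram} still applies, and shows that the optimal pair exists and is unique exactly when $\bar G_{11}>-2$.

\section{Concluding remarks}\label{sec:end}

In the standard and the singular case, unique solvability of {\bf Problem \ref{MF}} is decided by $\bar G$ and the single matrix $M=LL^*$. The matrices of \cite{SXZ} are two ways of computing $M$ from the SRE. Theorem \ref{main} uses attainability, which is necessary for the inverses in its statement to exist. Without attainability, the criterion is $I_n+\Psi^{1/2}\bar G\Psi^{1/2}>0$, by Theorem \ref{gram} and Proposition \ref{Psi}.

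The reduction to a matrix inequality relies on the mean-field term having finite rank. A running mean-field cost has infinite rank in general, and we have not treated it here.

\end{document}
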